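# A Trichotomy for Robust Reasoning with Limited Belief over Finite Constraint Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Logics of limited belief replace logical omniscience with unit propagation and a budget of case splits, in the hope that a small budget is usually enough. We determine when this hope is justified for *robust* conclusions, which survive the loss of any set of facts of relative weight below $\varepsilon$. Our knowledge bases consist of facts about $n$ individuals over a fixed finite constraint language with constants, together with all clauses that are valid for a single constraint. For every such language and every sufficiently small fixed $\varepsilon$, the worst-case belief level of a robust conclusion is bounded, $\Theta(\log\log n)$, or $\Theta(n)$. All three cases occur, and it is decidable which one applies. The same trichotomy holds for refutation depth when unit propagation is replaced with any solver that meets four general conditions, such as linear programming or Gaussian elimination.

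## 1 Introduction

An agent that knows many facts cannot be expected to know all their consequences. Liu, Lakemeyer, and Levesque [2004] model this by *belief levels*: at level $k$, the agent may make $k$ nested case splits and must finish every case by unit propagation and subsumption. Schwering [2017] developed this idea into a reasoning system. Its usefulness depends on the hypothesis that few splits tend to suffice, which he supported with experiments on Sudoku and Minesweeper. Later work determined the cost of quantifier-free reasoning at a given level [Chen et al., 2018] and obtained eventual completeness in the first-order case [Lakemeyer and Levesque, 2019]. These results leave open which level an application needs.

An example shows what can happen. Suppose every individual plays for team $0$, plays for team $1$, or is a referee, written $*$. Two individuals are *paired* when their values lie in
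$$E=\{(0,1),(1,0),(*,*)\}.$$
If Ann lies on a triangle of paired individuals, one split shows that she is a referee:

- if she is in team $0$ or $1$, propagation around the triangle gives a contradiction;
- if her value is $*$, there is nothing to show.

One split also suffices for an odd cycle of any length. Now allow pairings that hold provided two given individuals are referees:
$$H=\{(u,w,x,y)\mid \text{if } u=w=* \text{ then } (x,y)\in E\}.$$
If every link of an odd cycle depends on a triangle of its own, propagation cannot cross a link before its triangle is split. The agent has to bisect the cycle, which takes logarithmically many splits. But when odd cycles are so abundant that deleting one percent of the links cannot destroy them all, one of them is short, and about $\log\log n$ splits suffice.

Several lines of work are related. Splitting in front of an incomplete solver is the idea behind backdoors [Williams et al., 2003] and behind peek and singleton algorithms [Bodirsky and Chen, 2010; Chen et al., 2013; Kozik, 2021; Zhuk, 2025]. The languages of *bounded width*, those solved by local consistency, were characterised by Barto and Kozik [2014]. They also mark a boundary for robust approximation [Barto and Kozik, 2016], for proof complexity [Atserias and Ochremiak, 2019], and for testing satisfiability with sublinearly many queries [Fei, 2025; Yoshida, 2026]. The testing results are the closest to ours, as they concern instances that are far from satisfiable. They count the facts that must be inspected, whereas a limited reasoner propagates through any number of facts for free.

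We make two contributions, both for finite constraint languages with constants:

- Firstly, we show that the depth of splitting needed to refute instances far from satisfiable is bounded, $\Theta(\log\log n)$, or $\Theta(n)$, and we characterise the three cases. This holds for every solver that meets the conditions of Definition 1.
- Secondly, we derive a decidable classification of the belief level of robust conclusions. We also show that the bound $O(\varepsilon^{-1}\log\log n)$ for large $n$ in the middle case is attained.

The upper bounds combine Kozik's consistency notion with region growing and with repeated shrinking of domains along paths, a technique that Yoshida's tester also uses. The main work lies in the lower bounds. They turn a single instance that deceives the solver in a weak sense into arbitrarily large instances that resist many splits.

Section 2 recalls the logic. Section 3 states the general trichotomy, and Section 4 applies it to belief levels. The proofs are in the appendix.

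## 2 A Logic of Limited Belief

We use the following fragment of Schwering's [2017] logic.

### 2.1 The Language

Let $D$ be a finite set of $d\ge2$ standard names. A *language* $\Gamma$ is a finite set of non-empty relations over $D$, of arity at most $r$. **Throughout, $\Gamma$ contains all constants**, that is, all unary relations $\{a\}$ with $a\in D$.

The logic has a function $\mathrm{val}$ on individuals and a function $p_R$ for every $R\in\Gamma$. The *rules* $\Sigma_\Gamma$ are $\forall x\bigvee_{a\in D}\mathrm{val}(x)=a$ and all sentences
$$\forall x_1\ldots\forall x_k\,\big(p_R(x_1,\ldots,x_k)\ne\top\lor c\big),$$
where $c$ is a clause of literals $\mathrm{val}(x_i)=a$ and $\mathrm{val}(x_i)\ne a$, with $a\in D$, that every tuple of $R$ satisfies.

A *fact* is a ground literal $p_R(x_1,\ldots,x_k)=\top$, abbreviated $R(x_1,\ldots,x_k)$. An *instance* $I$ is a finite set of facts about a finite set of individuals, which we also call its *variables*. A *solution* assigns values from $D$ to the variables so that the tuple of every fact lies in its relation.

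### 2.2 The Semantics

The literal $t=n$ is *complementary* to $t\ne n$ and to $t=n'$ for every other name $n'$, and vice versa. Every literal *subsumes* itself, and $t=n$ also subsumes $t\ne n'$. For a set $s$ of ground clauses, $\mathsf{UP}(s)$ is obtained from $s$ and the valid literals by closing under unit propagation, which removes from a clause the literals complementary to a unit clause.

Our queries $\ell$ are the literals $\mathrm{val}(z)=a$ and $\mathrm{val}(z)\ne a$ for $a\in D$. For them the semantics reads:

1. $s\mathrel{|\!\approx}\mathbf K_0\ell$ iff $\mathsf{UP}(s)$ contains a clause, possibly empty, all of whose literals subsume $\ell$;
2. $s\mathrel{|\!\approx}\mathbf K_{k+1}\ell$ iff there is a ground function term $t$ such that $s\cup\{t=n\}\mathrel{|\!\approx}\mathbf K_k\ell$ for all names $n$ of its sort.

Only-knowing $\Sigma_\Gamma\land I$ entails $\mathbf K_k\ell$ iff this holds for the grounding $s$ of $\Sigma_\Gamma\land I$ [Schwering, 2017]. We then say that $\ell$ is *believed at level $k$*. Since $\mathsf{UP}$ is monotone, additional splits do no harm.

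### 2.3 Robust Conclusions

A query $\ell$ is an *$\varepsilon$-robust conclusion* of $I$ if the facts can be given non-negative weights of sum $1$ such that every assignment into $D$ that falsifies $\ell$ violates facts of weight at least $\varepsilon$. With equal weights, this says that $\ell$ follows from every subset with more than a fraction $1-\varepsilon$ of the facts. Likewise, $I$ is *$\varepsilon$-far* if, for some such weights, every assignment violates weight at least $\varepsilon$. This is the minimax dual of Knight's [2002] measure of inconsistency.

Let $\lambda_\Gamma(\varepsilon,n)$ be the least level at which all $\varepsilon$-robust conclusions of all instances with at most $n$ variables are believed. We assume $0<\varepsilon\le1/2$ and $n\ge4$. Constants in asymptotic bounds may depend on the language and the solver.

## 3 A Trichotomy for Case Splitting

### 3.1 Solvers

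A *homomorphism* between instances maps variables to variables and facts to facts. An *$m$-ary family* of $I$ consists of maps $f_x:D^m\to D$, one for each variable, such that for every fact $R(x_1,\ldots,x_k)$ and all $t^1,\ldots,t^m\in R$,
$$\big(f_{x_i}(t^1_i,\ldots,t^m_i)\big)_{i\le k}\in R .$$
Families are multi-sorted polymorphisms in the sense of Bulatov and Jeavons [2003].

**Definition 1** A *solver* accepts or rejects each pair $(I,\sigma)$ of an instance and a partial assignment, subject to these conditions:

- **(S1)** It accepts if $\sigma$ extends to a solution. It rejects if $\sigma$ assigns all variables of a fact and violates it.
- **(S2)** If $h:I\to I'$ is a homomorphism, $(I',\sigma')$ is accepted, and $\sigma\subseteq\sigma'\circ h$, then $(I,\sigma)$ is accepted.
- **(S3)** Acceptance is preserved by disjoint unions, and by identifying variables that are assigned the same value.
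- **(S4)** If $\sigma_1,\ldots,\sigma_m$ have the same domain and are accepted for $I$, then so is $x\mapsto f_x(\sigma_1(x),\ldots,\sigma_m(x))$ for every $m$-ary family $f$ of $I$.

Let $\mathbb K$ be a commutative semiring with $0\ne1$. A *distribution* is a $\mathbb K$-valued function of sum $1$. The *$\mathbb K$-relaxation* accepts $(I,\sigma)$ if distributions can be chosen as follows. Every variable gets a distribution on $D$, concentrated on its value if it has one. Every fact gets a distribution on the tuples of its relation that agree with $\sigma$, whose marginal at each position is the distribution of the variable there.

**Proposition 2** *Every $\mathbb K$-relaxation is a solver.*

The Boolean semiring gives arc consistency, which we denote by $\mathsf{AC}$. The non-negative rationals give the basic linear programming relaxation, $\mathbb Z$ gives the affine integer relaxation, and $\mathbb Z_p$ gives Gaussian elimination modulo $p$.

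A *refutation* of $I$ with a solver $\mathcal S$ is a decision tree that queries variables, branches over $D$, and at each leaf reaches an assignment that $\mathcal S$ rejects. Let $\delta_{\mathcal S}(\varepsilon,n)$ be the least depth that suffices to refute every $\varepsilon$-far instance with at most $n$ variables.

### 3.2 Consistency

A *list system* $A$ gives every variable $x$ a non-empty list $A_x\subseteq D$. For a fact $R(x_1,\ldots,x_k)$, write $R^A=R\cap\prod_iA_{x_i}$. The system is *arc consistent* if every $R^A$ projects onto each of its lists. Thus $\mathsf{AC}$ accepts $(I,\sigma)$ iff some arc consistent system has $A_x=\{\sigma(x)\}$ wherever $\sigma$ is defined.

A *step* is a fact with two positions $i,j$, possibly equal. It leads from $x_i$ to $x_j$, and its relation is the projection of $R^A$ to $(i,j)$. A *walk* $p$ is a non-empty sequence of consecutive steps, and $p^A$ is the composition of their relations. Following Kozik [2021], an arc consistent system is *$pq$-consistent* if, for all closed walks $p,q$ at a variable $x$, there is a $j\ge0$ such that $((pq)^jp)^A$ is reflexive on $A_x$.

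A value $a$ *passes* at $x$ if the solver accepts $(I,\{x\mapsto a\})$. A list system is *admissible* if all its values pass. We call the pair $(\Gamma,\mathcal S)$

- *arc-complete* if every instance with an admissible arc consistent system has a solution;
- *cycle-complete* if every instance with an admissible $pq$-consistent system has a solution.

Arc-completeness means that a simple procedure decides satisfiability: test each value once with the solver, delete the values that fail, and enforce arc consistency.

### 3.3 The Classification

**Theorem 3** *Let $\Gamma$ be a finite language with constants and $\mathcal S$ be a solver. There is an $\varepsilon_0>0$ such that exactly one of the following holds.*

1. *$(\Gamma,\mathcal S)$ is arc-complete, and $\delta_{\mathcal S}(\varepsilon,n)=O(1/\varepsilon)$.*
2. *$(\Gamma,\mathcal S)$ is cycle-complete but not arc-complete, $\delta_{\mathcal S}(\varepsilon,n)=O(\varepsilon^{-1}\log(\varepsilon^{-1}\log n))$, and $\delta_{\mathcal S}(\varepsilon,n)=\Omega(\log\log n)$ for $\varepsilon\le\varepsilon_0$.*
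3. *$(\Gamma,\mathcal S)$ is not cycle-complete, and $\delta_{\mathcal S}(\varepsilon,n)=\Theta(n)$ for $\varepsilon\le\varepsilon_0$.*

So there are two gaps. If the depth is $o(n)$ for every fixed $\varepsilon$, then it is $O(\log\log n)$. If it is $o(\log\log n)$, then it is bounded, and the procedure above decides *all* instances, whether far or not. The boundaries depend on the solver. For example, parity constraints fall under case 1 for Gaussian elimination modulo $2$ and under case 3 for $\mathsf{AC}$.

## 4 A Classification of Belief Levels

### 4.1 Decidability

Belief levels correspond to refutations with $\mathsf{AC}$:

**Proposition 4** *With $q=rd$,*
$$\lambda_\Gamma(\varepsilon,n)\le\delta_{\mathsf{AC}}(\varepsilon/2,n+1)+1\quad\text{and}\quad\delta_{\mathsf{AC}}(\varepsilon,n)\le\lambda_\Gamma(\varepsilon/q^r,qn).$$

**Theorem 5** *Let $\Gamma$ be a finite language with constants. Then Theorem 3 for $\mathcal S=\mathsf{AC}$ holds with $\lambda_\Gamma$ in place of $\delta_{\mathcal S}$. Case 3 applies iff $\Gamma$ does not have bounded width. Given $\Gamma$, it is decidable which case applies.*

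The lower bounds are witnessed by inconsistent knowledge bases, whose inconsistency the agent fails to notice at lower levels.

### 4.2 Examples

Horn clauses and two-literal clauses fall under case 1, as does every language solved by peek arc consistency. Graph 3-colouring with constants falls under case 3. The introductory example falls under case 2 and shows that the upper bound there is optimal:

**Theorem 6** *Let $\Gamma_0$ consist of the constants, the unary relation $\{0,1\}$, $E$, and $H$. Then $\Gamma_0$ has bounded width. There is a $c>0$ such that $\lambda_{\Gamma_0}(\varepsilon,n)\ge c\,\varepsilon^{-1}\log\log n$ for all sufficiently small $\varepsilon$ and all $n\ge n_0(\varepsilon)$.*

Robustness cannot be dropped from the upper bound. Consider the facts $\{*\}(x_0)$ and $\{0,1\}(x_n)$, with $E(u_i,u_i)$ and $H(u_i,x_{i-1},x_i,x_i)$ for $1\le i\le n$. They have no solution. But for each $i$ there is an arc consistent system with the list $\{0,1\}$ at $u_i$, the list $\{0\}$ at $x_i,\ldots,x_n$, and $\{*\}$ elsewhere. So a refutation must query every $u_i$ somewhere, and its depth is at least $\log_3n$. The proof of Proposition 4 carries this bound over to belief levels.

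## 5 Conclusion

For robust conclusions over a finite constraint language with constants, the hypothesis that few case splits suffice has an exact answer. A constant number suffices for the arc-complete languages, about $\log\log n$ are needed for the other languages of bounded width, and linearly many are needed for the rest. Other solvers can move these boundaries, but within Definition 1 they create no further growth rates.

Our rules contain all clauses that are valid for a single constraint. Unit propagation on smaller rule sets can violate (S4), and we do not know whether other rates occur there. We also leave open whether the classification is decidable for the linear and affine relaxations.

# Appendix: Proofs

Appendix A collects the tools. Appendix B proves the upper bounds of Theorem 3, and Appendices C and D prove its lower bounds. Appendix E proves the results of Section 4. A language and a solver are fixed throughout.

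## A Basics

*Proof of Proposition 2.* For (S1), a solution gives point distributions, and a violated fact has no tuple to carry a distribution. For (S2), pull the distributions back. For (S3), keep them, choosing one when two facts merge. For (S4), take the product of the $m$ distributions at each variable and fact, and push it forward along $f$. This operation commutes with taking marginals. ∎

### A.1 Algebras

A *polymorphism* is an operation on $D$ that preserves every relation of $\Gamma$. It acts on tuples coordinatewise. As $\Gamma$ has all constants, polymorphisms are *idempotent*: $h(a,\ldots,a)=a$. A relation is *invariant* if all polymorphisms preserve it. A non-empty relation is invariant iff it is definable from $\Gamma$ and equality by conjunction and existential quantification [Geiger, 1968]. A subset of a product is *subdirect* if it projects onto every factor.

An *affine factor* of a finite idempotent algebra is a homomorphic image $G$ of a subalgebra, of one of two kinds:

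- $G$ is a simple module, and its term operations are exactly the maps $\sum_i\kappa_ig_i$ with scalars $\kappa_i$ of sum $1$;
- $G$ has two elements, and all its operations are projections.

In the second case we identify $G$ with $\mathbb Z_2$, so that its operations have the same form. Scalars are regarded as endomorphisms of $G$. We use the following known result.

**Theorem 7** [Kozik, 2021] *Let each variable $x$ of a finite constraint system range over a finite idempotent algebra $C_x$, all of one signature, and let each constraint be a subalgebra of the corresponding product. If no $C_x$ has an affine factor and the lists $C_x$ are $pq$-consistent, then there is a solution.*

This is Kozik's theorem on $jpq$-consistency, applied to the product of the $C_x$. He allows $j$ to depend on the value, which is a weaker requirement than ours. His algebraic hypothesis, congruence meet-semidistributivity, is equivalent to the absence of affine factors [Valeriote, 2009; Szendrei, 1992], which passes to finite products. Moreover, $\Gamma$ has bounded width iff its algebra of polymorphisms has no affine factor [Barto and Kozik, 2014].

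### A.2 Gadgets and Networks

Let $B=D^c$ for some $c\ge1$. A *gadget* is an instance with a sequence of *ports*, each a $c$-tuple of variables. Repetitions are allowed. A tuple of port values is *true* if it extends to a solution, and *apparent* if it defines an accepted partial assignment. True tuples are apparent by (S1), and the apparent tuples form an invariant relation by (S4). Every non-empty invariant relation is the true relation of a gadget.

A *network* has *nodes* that range over $B$, and constraints that are the true relations of specified gadgets. Its *expansion* is the instance with $c$ variables per node and a fresh gadget copy per constraint, whose ports are identified with the nodes. Lists, walks, and families are defined for networks as for instances, using the true relations. A value passes at a node if assigning it in the expansion is accepted. An instance is a network whose gadgets are single facts.

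**Lemma 8**

1. *Assign values to all nodes so that every constraint gets an apparent tuple. For some constraints with true tuples, also fix a matching solution of the gadget copy. The resulting partial assignment of the expansion is accepted.*
2. *A formula built from gadgets by conjunction and existential quantification yields a gadget. Its true relation is the value of the formula on the true relations. Its apparent relation contains the value of the formula on the apparent relations.*
3. *If every node assignment violates a fraction $\varepsilon$ of the constraints and each gadget has at most $K$ facts, then the expansion is $\varepsilon/K$-far.*

*Proof.* In (1), every copy is accepted, and (S3) glues the copies together. For (2), use (1) and forget the quantified values by (S2). For (3), weight every fact by its number of occurrences in the copies. ∎

### A.3 Families

Families are closed under composition, and every polymorphism is a family. A list system $A$ is *closed* if $f_x(A_x^m)\subseteq A_x$ for all families $f$ and all $x$. Closed lists are invariant. The *closure* of $A$ has the lists $\bigcup_ff_x(A_x^m)$, where $f$ ranges over the families of all arities $m$. It is the least closed system containing $A$.

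**Lemma 9** *For an instance, closure preserves arc consistency, $pq$-consistency, and admissibility.*

*Proof.* Consider $f_x(a_1,\ldots,a_m)$ with $a_i\in A_x$. Applying $f$ to tuples that support the $a_i$ gives a supporting tuple. Applying it step by step to witnesses for $(a_i,a_i)\in p^A$ gives a witness for the new value. Admissibility follows from (S4). ∎

**Lemma 10** *For a node $x$ of a network and $m\ge1$, there is a gadget with ports indexed by $B^m$ whose true tuples are the tables of the maps $f_x$, for $m$-ary families $f$. If $a$ passes at $x$, the constant tuple $(a,\ldots,a)$ is apparent.*

*Proof.* Take a node $(y,u)$ for every node $y$ and $u\in B^m$. For each constraint $R(y_1,\ldots,y_k)$ and all $t^1,\ldots,t^m\in R$, impose $R$ on the nodes $(y_i,(t_i^1,\ldots,t_i^m))$. The solutions are exactly the families. The ports are the nodes $(x,u)$. The expansion maps homomorphically to that of the original network, so (S2) gives the second claim. ∎

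### A.4 Trees

**Lemma 11** *Let $A$ be an arc consistent system of invariant lists of a network, and $F\subseteq A_x$. Suppose no arc consistent subsystem of $A$ has its list at $x$ inside $F$. Then a tree-shaped formula over the lists and the relations $R^A$ defines a subdirect $T\subseteq A_x^l$, for some $l\ge1$, that is disjoint from $F^l$.*

*Proof.* Replace $A_x$ with $F$, and remove unsupported values in rounds. After some number $i$ of rounds, the list of some node $y$ is empty. Unfold the network from $y$ to depth $i$. That is, at each copy of a node above this depth, attach a copy of every constraint, once for each position of the node in it, with fresh nodes in the other positions.

Let $T$ be the projection of the solutions of this tree within $A$ to the copies of $x$. By induction on depth, a solution with all these copies in $F$ would give the root a value that survives $i$ rounds. So there is no such solution. By arc consistency, any list value at any node extends to the whole tree. Hence $l\ge1$ and $T$ is subdirect. ∎

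## B Upper Bounds

The first lemma is a standard region-growing argument; compare Klein et al. [1997].

**Lemma 12** *Let a digraph have $N\ge2$ vertices and total arc weight $W$, and let $0<\eta<1$. Arcs of weight at most $\eta W$ can be deleted so that any two vertices in one remaining strong component have distance $O(\eta^{-1}\log^2N)$ in the original digraph.*

*Proof.* We may assume $W>0$. Give each vertex the volume $W/N$ plus the weight of its incident arcs. The total volume is at most $3W$. Fix an integer $\rho$ and process sets $U$ recursively, starting from all vertices. Distances refer to the original digraph.

Stop if all distances between vertices of $U$ are at most $2\rho$. Otherwise some out-ball and some in-ball of radius $\rho$, centred in $U$ and intersected with $U$, are disjoint. One of them, by symmetry the out-ball, has at most half the volume of $U$. Let $U_i$ be its part of radius $i$. For some $i<\rho$, the volume of $U_{i+1}$ is at most $(3N)^{1/\rho}$ times that of $U_i$.

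Delete the arcs from $U_i$ to $U\setminus U_i$ and recurse on both sets. The deleted arcs end in $U_{i+1}\setminus U_i$, so they weigh at most $(3N)^{1/\rho}-1$ times the volume of $U_i$. Charge this to the vertices of $U_i$. A vertex is charged at most $\log_2(3N)$ times. The total is at most $3W\log_2(3N)((3N)^{1/\rho}-1)$, which is at most $\eta W$ for some $\rho=O(\eta^{-1}\log^2N)$. ∎

**Lemma 13** *Let $I$ have weights of sum $1$, and let $L\ge1$ and $\tau=\lceil3rd/\varepsilon\rceil$. One of the following holds.*

1. *$I$ has a refutation of depth at most $1+\tau(\lceil\log_2L\rceil+r)$.*
2. *After deleting facts of weight at most $\varepsilon/3$, there is an admissible arc consistent system in which all closed walks of length at most $L$ are reflexive.*

*Proof.* Let $A^0_x$ consist of the values that pass at $x$. Let $A^{t+1}_x$ consist of the $a\in A^t_x$ with $(a,a)\in p^{A^t}$ for all closed walks $p$ at $x$ of length at most $L$. Here lists may become empty.

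We claim that once an answer $\sigma(x)\notin A^t_x$ has been given, $t(\lceil\log_2L\rceil+r)$ more queries force a rejection. For $t=0$ this is (S2). For the induction step we may assume $\sigma(x)\in A^t_x\setminus A^{t+1}_x$. Then there is a walk of length at most $L$ whose relation under $A^t$ does not contain the pair of its end values. Query its middle variable. One half of the walk has the same property. Repeat until a single step remains, and query all variables of its fact. Their tuple is not in $R^{A^t}$. So either it violates the fact and (S1) applies, or some answer is outside $A^t$ and the induction hypothesis applies.

If some $A^\tau_x$ is empty, querying $x$ therefore gives (1). Otherwise, note that for each fact there are at most $rd$ rounds in which one of its lists changes. So in some round $t<\tau$ the facts with a changing list weigh at most $\varepsilon/3$. Delete them. Now all closed walks of length at most $L$ are reflexive under $A^t$. The steps with $i=j$ show arc consistency, and (S2) gives admissibility. ∎

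**Lemma 14** *Arc-completeness implies $\delta_{\mathcal S}(\varepsilon,n)=O(1/\varepsilon)$. Cycle-completeness implies $\delta_{\mathcal S}(\varepsilon,n)=O(\varepsilon^{-1}\log(\varepsilon^{-1}\log n))$.*

*Proof.* It suffices to exclude outcome (2) of Lemma 13 for an $\varepsilon$-far instance. Under arc-completeness this is immediate with $L=1$.

Under cycle-completeness, let $I'$ and $A$ be as in (2). Form a digraph on the tuples $(x,P_0,P_1,b,Q)$, where $x$ is a variable, $b\in\{0,1\}$, and $P_0,P_1,Q\subseteq D^2$. A step of $I'$ from $x$ to $y$ with relation $S$ gives an arc from this tuple to $(y,P_0,P_1,b,QS)$, where juxtaposition is composition. If $QS=P_b$, it also gives an arc to $(y,P_0,P_1,1-b,\mathrm{id})$. Each arc has the weight of its fact.

There are $O(n)$ vertices and the total weight is $O(1)$. By Lemma 12, deleting arcs of weight at most $\varepsilon/3$ bounds the distances within strong components by some $L=O(\varepsilon^{-1}\log^2n)$, which we fix in advance. Delete every fact that has lost an arc.

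Let $p,q$ be remaining closed walks at $x$, and put $P_0=p^A$ and $P_1=q^A$. They place $(x,P_0,P_1,0,\mathrm{id})$ and $(x,P_0,P_1,1,\mathrm{id})$ in one strong component. A shortest path from the first to the second spells a closed walk in $I'$ of length at most $L$. Its relation is $(P_0P_1)^jP_0$ for some $j\ge0$, and it is reflexive by (2).

So $A$ is admissible and $pq$-consistent for the remaining facts, which therefore have a solution. This solution violates weight at most $2\varepsilon/3$ in $I$, a contradiction. ∎

## C The Linear Lower Bound

We construct linear equations that the solver overlooks until their gadgets are queried. Retracting an instance by a unary family is a known device [Maróti, 2011].

**Lemma 15** *Suppose a network without solutions has a closed, admissible, $pq$-consistent system $A$. Then there are a non-trivial finite abelian group $G$, values $s_g\in B$ for $g\in G$, a map $\Phi:B\to G$, and for every $b\in G$ a gadget with five ports, such that:*

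1. *every tuple $(s_{g_1},\ldots,s_{g_5})$ is apparent, and it is true if $\sum_ig_i=b$;*
2. *every true tuple $(y_1,\ldots,y_5)$ satisfies $\sum_i\Phi(y_i)=b$.*

*Proof.* Choose a unary family $e$ that minimises $\sum_x|e_x(B)|$. Passing to a power, assume $e\circ e=e$. For each unary family $u$, the map $e_xu_x$ is injective on $e_x(B)$, since otherwise $eue$ would contradict minimality.

Put $C_x=e_x(A_x)\subseteq A_x$. Applying $e$ to supports and walks shows that $C$ is $pq$-consistent. Equip $C_x$ with the operations $e_xf_x$, for all families $f$ such that $ef$ is idempotent on every list of $C$. These operations preserve the restricted constraints and are closed under composition. They include $e_xh$ for every polymorphism $h$.

By Theorem 7, some $C_x$ has an affine factor $\varphi:Y\to G$, where $Y$ is a subalgebra. Choose $s_g\in\varphi^{-1}(g)$ and put $a=s_0$. Let $\Phi=\varphi e_x$ where this is defined, and $0$ elsewhere. Every polymorphism $h$ has coefficients $\kappa_i$ of sum $1$ with
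$$\Phi(h(y_1,\ldots,y_m))=\textstyle\sum_i\kappa_i\varphi(y_i)\qquad(y_i\in Y).$$

*Claim. If the map $y\mapsto h(y,\ldots,y,a,y,\ldots,y)$, with $a$ at position $i$, equals $u_x$ for a unary family $u$, then $\kappa_i=0$.*

The map $e_xu_x$ sends $Y$ injectively into itself and induces $1-\kappa_i$ on $G$. So $1-\kappa_i$ is bijective. If all operations of $G$ are projections, this proves the claim. In the module case, suppose $\kappa_ig\ne0$. By simplicity, $\nu\kappa_ig=g$ for some scalar $\nu$. Take a binary operation $ef$ with coefficients $\nu$ and $1-\nu$, and the unary family $u'(y)=f(eu(y),y)$. Again $e_xu'_x$ permutes $Y$. But it induces $1-\nu\kappa_i$, which sends $g\ne0$ to $0$. This proves the claim.

Now fix $b$, and call $\bar g\in G^5$ *wrong* if its sum is not $b$. For every $\bar g\in G^5$, form a tuple $t_{\bar g}$ as follows. It begins with $s_{g_1},\ldots,s_{g_5}$. It continues with the table of a map $B\to B$ for each wrong $\bar g'$. This map is the constant $a$ if $\bar g'=\bar g$, and the identity otherwise.

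Take the invariant relation generated by the $t_{\bar g}$. Impose on each table the gadget of Lemma 10 for $x$ and $m=1$, and quantify the tables away. For that gadget the identity is true, and the constant $a$ is apparent because $a\in A_x$ passes. So (1) follows from Lemma 8.

A true tuple comes from $h((t_{\bar g})_{\bar g})$ for some polymorphism $h$. By the claim, $\kappa_{\bar g}=0$ for every wrong $\bar g$. Hence $\sum_i\Phi(y_i)=\sum_{\bar g}\kappa_{\bar g}b=b$. ∎

The next proof uses the familiar expansion and closure argument [Ben-Sasson and Wigderson, 2001; Alekhnovich and Razborov, 2003].

**Lemma 16** *Under the hypothesis of Lemma 15, $\delta_{\mathcal S}(\varepsilon,n)=\Omega(n)$ for some $\varepsilon>0$.*

*Proof.* Choose $Kn$ equations $v_1+\cdots+v_5=b$ over $G$ independently at random, each on five distinct unknowns out of $n$. For a large constant $K$, Hoeffding's inequality and a union bound show that, with high probability, every assignment violates a quarter of them. The probability that some $s$ equations mention fewer than $3s$ unknowns is at most
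$$\binom{Kn}{s}\binom{n}{3s}(3s/n)^{5s}\le(K's/n)^s$$
for a constant $K'$. So for some $\gamma>0$ we may also assume that any $s\le\gamma n$ equations mention at least $3s$ unknowns. At least $s$ of these are *unique*, that is, occur in just one of the $s$ equations.

Replace the equations with the gadgets of Lemma 15. By part (2) and Lemma 8, the expansion is $\varepsilon$-far for a constant $\varepsilon$. It has $O(n)$ variables.

For a set $X$ of at most $\gamma n/2$ unknowns, consider the sets of at most $\gamma n$ equations whose unique unknowns all lie in $X$. Each has size at most $|X|$, so they are closed under union. Let $\mathrm{cl}(X)$ be the largest. It grows with $X$ and contains every equation whose unknowns lie in $X$.

An adversary maintains $X$, and values for $X$ and the unknowns of $\mathrm{cl}(X)$ that satisfy $\mathrm{cl}(X)$. This invariant survives when $X$ grows to $X'$. Indeed, for any non-empty $\mathcal E\subseteq\mathrm{cl}(X')\setminus\mathrm{cl}(X)$, the set $\mathcal E\cup\mathrm{cl}(X)$ has a unique unknown outside $X$. It cannot occur in $\mathrm{cl}(X)$, so it is unassigned and occurs in exactly one equation of $\mathcal E$. Hence the new equations can be removed one by one and solved in reverse order.

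When a variable is queried, the adversary adds its node, or the five nodes of its gadget copy, to $X$. It encodes a value $g$ by $s_g$. It answers inside a copy by a solution fixed at the first query to that copy, which exists since the equation is satisfied. After at most $\gamma n/10$ queries, it gives arbitrary values $s_g$ to the remaining nodes. By Lemmas 15(1) and 8(1), and (S2), its answers are accepted. ∎

## D The Doubly Logarithmic Lower Bound

**Lemmas 17–19 assume cycle-completeness.** By Lemmas 14 and 16, no network then satisfies the hypothesis of Lemma 15.

### D.1 Masked Relations

Let $A\subseteq D$ be non-empty and invariant. A subdirect $P\subseteq A^2$ is *masked* if it is the true relation of a gadget for which all pairs $(a,a)$ with $a\in A$ are apparent. Its *loops* are the $a$ with $(a,a)\in P$.

Let $I_\Gamma$ be the instance whose variables are the non-empty invariant subsets of $D$, with a fact $R(A_1,\ldots,A_k)$ whenever $R\cap\prod_iA_i$ is subdirect. Giving each variable $A$ the list $A$ is arc consistent. Call $F\subseteq A$ *avoidable* if no arc consistent subsystem of these lists has its list at $A$ inside $F$.

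**Lemma 17** *If $(\Gamma,\mathcal S)$ is not arc-complete, some masked relation has an avoidable set of loops.*

*Proof.* Take an instance $J$ without solutions that has an admissible arc consistent system. By Lemma 9 it has a closed one. Let $M$ be a minimal closed arc consistent subsystem of it. By cycle-completeness, $M$ is not $pq$-consistent. So some closed walk $p$ at a variable $x$ has a relation $P=p^M$ that is not reflexive on $M_x$.

This relation is subdirect. As $M$ is closed, every $f_x$ preserves $P$, and hence its set of loops $F$. List the pairs of $P$ as $(u_i,v_i)$ for $i\le m$, and keep only the ports $u,v\in D^m$ of the gadget of Lemma 10. Its true relation lies in $P$ by preservation, and contains $P$ because projections are families. Since $M$ is admissible, $P$ is masked.

The map $y\mapsto M_y$ is a homomorphism $J\to I_\Gamma$. If $F$ were not avoidable, pulling back would give an arc consistent subsystem of $M$ whose list at $x$ lies in $F$. Its closure would have the same properties. As $F\ne M_x$, this contradicts minimality. ∎

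### D.2 Gadgets That Stop Propagation

**Lemma 18** *Suppose some masked relation has an avoidable set of loops. Then there are an invariant $Y\subseteq D^c$, gadgets with subdirect true relations $S\subseteq Y^l$ and $U\subseteq Y^m$, an $o\in Y$, and a map $\pi:Y\to Y$ such that:*

1. *every $u\in U$ has an entry $u_j$ with $(u_j,\ldots,u_j)\notin S$;*
2. *all constant tuples over $Y$ are apparent for $U$;*
3. *for every $y\in Y$, all tuples over $\{y,\pi(y)\}$ are apparent for $S$;*
4. *$\pi(o)=o$, and $\pi^{|Y|}(y)=o$ for all $y\in Y$.*

*Proof.* A relation is *$\alpha$-saturated* if replacing entries with $\alpha$-equivalent ones preserves membership. A *trap* consists of a non-empty invariant $Y\subseteq D^c$, an invariant equivalence $\alpha$ on $Y$, and a gadget such that

- its true relation $R$ is subdirect over $Y$, is $\alpha$-saturated, and has no constant tuple;
- all constant tuples over $Y$ are apparent.

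A trap exists. Let $P$ be the masked relation and $F$ its set of loops. Lemma 11 for $I_\Gamma$ gives an invariant subdirect $Y\subseteq A^c$ disjoint from $F^c$. Take ports $y^1,z^1,\ldots,y^c,z^c$ in $Y$, require $(y^j_j,z^j_j)\in P$ for every $j$, and let $\alpha$ be equality.

Now choose a trap with the fewest $\alpha$-classes. Let $\mathcal N$ be the network with one node $y$ and the constraint $R(y,\ldots,y)$. It has no solution. The list $Y$ is arc consistent and admissible. It is also closed, being a projection of $R$.

*(a) For every $\alpha$-saturated invariant $Z\subsetneq Y$ there is a gadget whose true relation $T_Z$ is subdirect over $Y$ and has no tuple with all entries in $Z$, and whose constant tuples over $Y$ are all apparent.*

Suppose $\mathcal N$ had arc consistent lists inside $Z$. Their union $Z'$ would be arc consistent, invariant, and saturated. Restricting the ports to $Z'$ would give a trap with fewer classes. So Lemma 11 applies and gives $T_Z$. Constant tuples are apparent because one value can be given to all nodes of the tree.

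*(b) The only invariant equivalence on $Y$ that properly contains $\alpha$ is $Y^2$.*

Suppose $\beta$ were another. Its classes $Z$ are invariant by idempotence. Take the product of their relations $T_Z$, and link each port by $\beta$ to a new port that replaces it. The result is subdirect and $\beta$-saturated. No constant tuple is true, and all are apparent. This is a trap with fewer classes.

*(c) Some projection $Q$ of $R$ to two distinct positions is not reflexive.*

Otherwise all walks in $\mathcal N$ would be reflexive, and $\mathcal N$ would satisfy the hypothesis of Lemma 15.

Choose $a\in Y$ with $(a,a)\notin Q$. The set $Z=\{z\mid(a,z)\in Q\}$ is non-empty, invariant, and saturated, and it omits $a$. In particular $Q\not\subseteq\alpha$. Realise $Q$ by the trap's gadget with the other ports quantified away, composed with $\alpha$. Its apparent pairs within $Y^2$ form an invariant relation $\tilde Q\supseteq Q\cup\alpha$. Define
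$$S(y_1,\ldots,y_l)\iff\exists z_1\ldots\exists z_l\,\Big(T_Z(z_1,\ldots,z_l)\land\bigwedge_iQ(y_i,z_i)\Big).$$
Then $S$ is subdirect and saturated, and $(a,\ldots,a)\notin S$. So (a) applies to the set $F'=\{y\mid(y,\ldots,y)\in S\}$, and $U=T_{F'}$ satisfies (1) and (2).

Let $\theta$ relate $y$ and $y'$ when $(y,z),(y',z)\in\tilde Q$ for some $z$. In that case every tuple over $\{y,y'\}$ is apparent for $S$, by taking all $z_i=z$. The relation $\theta$ is reflexive, symmetric, and invariant, and it contains $\tilde Q$. By (b), its transitive closure is $Y^2$. Pick any $o\in Y$ and put $\pi(o)=o$. For $y\ne o$, let $\pi(y)$ be the next element on a shortest $\theta$-path from $y$ to $o$. This gives (3) and (4). ∎

### D.3 Large Instances

**Lemma 19** *Under the hypothesis of Lemma 18, $\delta_{\mathcal S}(\varepsilon,n)=\Omega(\log\log n)$ for some $\varepsilon>0$.*

*Proof.* We use a hypergraph of large girth in the manner of Erdős and Hajnal [1966]. Paths and cycles are those of the incidence multigraph, and their length is their number of hyperedges. Put $N=|Y|$. On a set $V$ of $n$ vertices, choose $Kn$ random $l$-tuples of each colour $j\le m$.

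For a large constant $K$, the Chernoff bound shows that with high probability every set of at least $n/(2N^m)$ vertices contains at least $2n$ edges of each colour. The expected number of cycles of length $i\ge1$ is at most $(mKl^2)^i$. So deleting $o(n)$ edges removes all cycles of length at most $g$, for some $g=\Omega(\log n)$. Each such set still contains $n$ edges of each colour.

Form a network on the nodes $(v,j)$ with $v\in V$ and $j\le m$. Impose $U$ on $(v,1),\ldots,(v,m)$ for every vertex $v$. Impose $S$ on $(v_1,j),\ldots,(v_l,j)$ for every edge $(v_1,\ldots,v_l)$ of colour $j$.

If an assignment satisfies half of the $U$-constraints, then at least $n/(2N^m)$ vertices carry the same $u\in U$. By Lemma 18(1), it violates $n$ of the $S$-constraints. So the expansion, which has $O(n)$ variables, is $\varepsilon$-far for a constant $\varepsilon$.

Let $X$ be a non-empty set of at most $s=\lfloor g/(2N+2)\rfloor$ variables. We construct an accepted assignment whose domain includes $X$. For each variable in $X$, choose a vertex or edge whose gadget copy contains it. This gives a subhypergraph $\mathcal H$ with at most $s$ edges and at most $s$ components.

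While two distinct vertices of $\mathcal H$ are joined by a path of at most $2N+1$ edges outside $\mathcal H$, add these edges with all their vertices. During the first $s$ additions there are at most $g$ edges, so no cycle arises and each addition lowers the number of components. The process therefore stops after fewer than $s$ additions, with $\mathcal H$ acyclic. As $S$ and $U$ are subdirect, the constraints of $\mathcal H$ have a solution. Fix one.

Contract $\mathcal H$ to a single root. The result has no cycle of length at most $2N+1$, since that would come from a short cycle or from a path that could still be added. So breadth-first search to depth $N$ gives a tree. More precisely, an edge whose nearest vertex has distance $i<N$ has all its other vertices at distance $i+1$, and is their only parent edge.

If $v$ has distance between $1$ and $N$ and is reached from $v'$ by an edge of colour $j$, give all nodes of $v$ the $\pi$-image of the value of $(v',j)$. By Lemma 18(4), the vertices at distance $N$ get $o$. Give all remaining nodes the value $o$. By Lemma 18(2–4), all constraints outside $\mathcal H$ get apparent tuples. Lemma 8(1), with solutions fixed in the gadgets of $\mathcal H$, gives the required assignment.

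A refutation of depth $k$ queries fewer than $d^k$ variables in total. If $d^k\le s$, include them all in $X$. Following the accepted assignment leads to a leaf that is accepted by (S2), a contradiction. Hence $k>\log_ds=\Omega(\log\log n)$. ∎

*Proof of Theorem 3.* Arc-completeness implies cycle-completeness, so the three cases partition all pairs. Lemma 14 gives the upper bounds in cases 1 and 2. Lemmas 17 and 19 give the lower bound in case 2. In case 3, Lemma 9 supplies the hypothesis of Lemma 15, so Lemma 16 applies, while depth $n$ always suffices by (S1). Lower bounds persist when $\varepsilon$ decreases. ∎

## E Belief Levels

### E.1 Unit Propagation

*Proof of Proposition 4.* For the first inequality, let $\ell$ be a robust conclusion about $z$, and split $\mathrm{val}(z)$. In any split of a $\mathrm{val}$-term, a name outside $D$ gives the empty clause. A value that satisfies $\ell$ subsumes it. For any other value $b$, the instance $I\cup\{\{b\}(z)\}$ is $\varepsilon/2$-far, by giving the new fact half the weight. Split along a refutation of it.

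Suppose unit propagation does not derive the empty clause at some leaf. Let $A_x$ consist of the $a\in D$ for which $\mathrm{val}(x)=a$ is not complementary to a derived unit clause. These lists are non-empty by the first rule of $\Sigma_\Gamma$, and they are the prescribed singletons at split variables. If $a\in A_{x_i}$ had no support in $R^A$, then $\Sigma_\Gamma$ would contain the rule for the clause
$$\mathrm{val}(x_i)\ne a\ \lor\ \bigvee_j\bigvee_{a'\in D\setminus A_{x_j}}\mathrm{val}(x_j)=a'.$$
Propagation would derive $\mathrm{val}(x_i)\ne a$, contrary to $a\in A_{x_i}$. So $A$ is arc consistent, although the leaf is rejected. This contradiction proves the first inequality.

For the second, let $I$ be $\varepsilon$-far. Form $I'$ by making $q$ copies of each variable. Replace each fact with all its versions on pairwise distinct copies, which share its weight equally. Under any assignment, $r$ copies of each variable have a common value. Reading these values as an assignment for $I$ shows that $I'$ is $\varepsilon/q^r$-far. Hence $\mathrm{val}(z)=a$ is an $\varepsilon/q^r$-robust conclusion of $I'$ for a fresh individual $z$ and any $a\in D$. Suppose it is believed at level $k$.

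Follow the splits, branching over $D$ at the terms $\mathrm{val}(x)$ of $I'$ and repeating earlier answers where necessary. Give every other term a fixed answer. This is $\top$ for a $p_R$-term exactly when it belongs to a fact, a value in $D\setminus\{a\}$ for other $\mathrm{val}$-terms, and arbitrary otherwise. We claim that the resulting tree refutes $I'$.

Suppose a leaf is accepted with lists $A$. Give the other terms their fixed answers as singleton lists. Call a literal *certain* if it holds for all values in its list, and *possible* if it holds for some. Literals between names are both when true, and neither otherwise. We show that every derived clause contains a certain literal or two distinct possible ones.

This is clear for facts, splits, valid literals, the first rule, and rules whose $p_R$-literal does not belong to a fact. For the other rules, a tuple of $R^A$ satisfies some literal of the clause, which is thus possible. If it is not certain, arc consistency gives a tuple of $R^A$ that falsifies it and satisfies another literal. The two ground literals differ because the arguments of the fact are distinct. Propagation preserves the property, since unit clauses with the property are certain and therefore remove only impossible literals.

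So neither the empty clause nor $\mathrm{val}(z)=a$ is derived, a contradiction. Finally, replacing copies with their originals gives a refutation of $I$ of depth at most $k$, by (S2). ∎

### E.2 Decidability

*Proof of Theorem 5.* The bounds follow from Theorem 3 and Proposition 4.

Bounded width implies cycle-completeness by Lemma 9 and Theorem 7. Conversely, suppose singleton arc consistency leaves non-empty lists $A$. Then each $a\in A_x$ belongs to an arc consistent subsystem with the list $\{a\}$ at $x$. So $A$ is admissible and arc consistent, and all its closed walks are reflexive. Under cycle-completeness, singleton arc consistency therefore decides satisfiability, which implies bounded width [Chen et al., 2013].

Bounded width is decidable. It holds iff there are polymorphisms of arities $3$ and $4$ that, for all $a,b$, take one common value on the tuples with a single entry $b$ and all other entries $a$ [Barto and Kozik, 2016, Theorem 3.7].

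Given bounded width, Lemmas 14, 17, and 19 show that case 2 applies iff some masked relation has an avoidable set of loops. Avoidability is a finite test on $I_\Gamma$. To test whether $P\subseteq A^2$ is masked, consider any gadget that witnesses this. Fix an arc consistent system for each apparent pair $(a,a)$ with $a\in A$, and a solution for each pair of $P$. Identify variables on which all these agree. The systems and solutions survive, and no new true pair arises. So it suffices to inspect gadgets with at most $(2d)^{d^2}$ variables. ∎

### E.3 Tightness

*Proof of Theorem 6.* Consider the operation that returns $*$ if all arguments are $*$, and otherwise returns the majority of the arguments other than $*$, with ties resolved by the first of them. It preserves $\Gamma_0$. Its versions of arities $3$ and $4$ meet the criterion above, so $\Gamma_0$ has bounded width.

Fix $t\ge2$ and take layers $V_0,\ldots,V_t$ of $n$ variables each. Impose $\{*\}$ on $V_0$ and $\{0,1\}$ on $V_t$. For each $1\le i\le t$, choose $Kn$ random triples $(w,x,y)\in V_{i-1}\times V_i^2$. Give each triple a private variable $u$ and the facts $E(u,u)$ and $H(u,w,x,y)$.

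For an absolute constant $K$, with high probability, any subsets $W\subseteq V_{i-1}$ and $W'\subseteq V_i$ of size at least $n/3$ have at least $n$ triples in $W\times W'\times W'$. Given an assignment, let $a_i$ be a most frequent value on $V_i$. Then $a_0\ne*$, or $a_t=*$, or $a_{i-1}=*\ne a_i$ for some $i$. In each case at least $n/3$ facts are violated. So the instance is $\Omega(1/t)$-far, with an absolute constant.

We also need sparsity. For $s\le\sqrt n$, the probability that some set of $s$ triples and layer variables spans $s+j$ incidences is at most
$$\binom{(K+1)(t+1)n}{s}8^s(s/n)^{s+j}\le K_1^s\,n^{-j/2},$$
where $K_1$ depends only on $t$. Take $j=\lfloor K_2s/\log n\rfloor+1$ for a large $K_2=K_2(t)$, and sum over $s$. With high probability, every such set spans at most $s+K_2s/\log n$ incidences.

Let $X$ be the set of all variables queried in a refutation. If $|X|\ge\sqrt n/2$, the depth is $\Omega(\log n)$, so assume otherwise. Put $Z_0=V_0$. Call a triple of layer $i$ *active* if $u\in X$ and $w\in Z_{i-1}$. The pairs $xy$ of active triples form a multigraph on $V_i$. Let $Z_i$ be the vertex set of its non-bipartite components, and $e_i$ their total number of edges. Then $e_i\ge|Z_i|$.

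Suppose $Z_t$ is empty. Assign $*$ to every $Z_i$ and to the private variables in $X$. Colour the other components properly with $0$ and $1$, and give the other private variables the list $\{0,1\}$. This system is arc consistent and has singletons on $X$, which contradicts the refutation. Hence $e_t\ge1$.

For $i\ge2$, take $Z_i$, $Z_{i-1}$, and the triples counted by $e_i$ and $e_{i-1}$. These are $s\le2(e_i+e_{i-1})\le\sqrt n$ objects, and they span $3e_i+2e_{i-1}\ge s+e_i$ incidences. By sparsity,
$$e_{i-1}\ge\Big(\frac{\log n}{2K_2}-1\Big)e_i .$$
So the depth is at least $\log_3|X|\ge\log_3e_1\ge(t-1-o(1))\log_3\log n$. Choose $t=\Theta(1/\varepsilon)$ and apply Proposition 4. ∎
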